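\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{The Exponential Cost of Strategic Click Fraud\\
in Contextual Bandit Mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A pay-per-click auction that learns must cope with strategic bids (incentives),
differences between users (context), and fake clicks (corruptions). Existing
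guarantees for this combination attribute the fake clicks to an outsider. We
show that the problem becomes exponentially harder when a bidder can produce
them. With $K$ advertisers and $m$ experts, a truthful low-regret auction needs
only $\mathrm{poly}(K,\log m)$ rounds. If click fraud must also be unprofitable,
then more than $\lfloor K/m\rfloor^{m-2}$ rounds are necessary at
inverse-polynomial accuracy. In particular, with $O(\log T)$ advertisers and
experts, every individually rational auction without subsidies either has regret
$T/\mathrm{polylog}\,T$ or lets an advertiser gain that much by cheating. We
complement this with a calibrated $\epsilon$-greedy mechanism that resists any
number of free, adaptive bots. It needs $K^{m+O(1)}$ rounds, which matches the
exponent of the lower bound up to an additive constant as $K$ grows. Polynomially
many rounds suffice when the expert class is well specified.
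\end{abstract}

\section{Introduction}

Online advertisements are commonly sold by the click. If click-through rates
(CTRs) are known, the auctioneer can rank the ads by bid times CTR and charge
second prices, which is truthful and maximizes welfare \cite{vickrey}. If they
are unknown, she faces a bandit problem whose arms are bidders. Deterministic
truthful mechanisms achieve regret $\tilde O(T^{2/3})$ over $T$ rounds
\cite{bss,dk}. Mechanisms that are truthful in expectation achieve
$\tilde O(\sqrt T)$ \cite{bks}, even against adversarial clicks \cite{hs}.

Xu, Kumar and Abernethy \cite{xka}, following \cite{aklx}, add two features of
real markets. CTRs depend on the user's context, and the mechanism competes with
a class of $m$ experts that map contexts to the $K$ advertisers. Also, some
rounds are corrupted. They show that $\epsilon$-greedy has regret of order
$T^{2/3}$, with logarithmic dependence on $m$ and linear dependence on the amount
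of corruption, provided that bidders ignore small gains from lying. Their
motivating example of corruption is an advertiser who runs a bot. In their
analysis, however, an advertiser chooses only her bids, and corruption comes from
a separate adversary. This leaves open the question raised by the example:
\emph{can a contextual auction learn while giving its own bidders no reason to
commit click fraud?}

We show that it can, but only at an exponential cost. Call a mechanism
$\alpha$-robust if, up to an error of $\alpha$ per round, it has no regret, is
individually rational, pays no subsidies, and lets no advertiser profit from any
combination of a false bid and fake users. Our main result
(Theorem~\ref{thm:lower}) gives a class of $m$ experts for which
$\alpha$-robustness, with $\alpha=1/\mathrm{poly}(K)$, requires
\[
T>\lfloor K/m\rfloor^{\,m-2}.
\]
It covers all mechanisms, including randomized ones, ones that do not follow any
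expert, and ones with arbitrary payment formats. Hence regret and the gain from
cheating cannot both be bounded by $\mathrm{poly}(K,m)\,T^{1-c}$, for any $c>0$.
Contextual bandit algorithms \cite{acfs,lz} are useful because they compete with
the experts long before they have seen every combination of expert advice. On our
instances, a robust mechanism essentially loses this ability.

The proof rests on one attack. An advertiser uses bots to make dormant rivals
look attractive on exactly the users she does not want. The mechanism gives those
users to the rivals and leaves her the rest at a low price. To deter her, it must
offer that deal even when she is honest. Offering it to several advertisers at
once forces the mechanism to learn a more complex allocation rule. The next
attacker can exploit that rule in turn, and the complexity multiplies at each
step.

On the positive side, we give a version of $\epsilon$-greedy that runs
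second-price auctions on calibrated CTR forecasts. It is exactly truthful in bids
and never pays a bidder. It is $\alpha$-robust for every expert class once
\[
T\ \ge\ \min\Big\{\tilde O\big(K^{m+1}/\alpha^3\big),\ \
e^{\tilde O(K/\alpha^2)}\ln(2m)\Big\}
\]
(Theorem~\ref{thm:general}). By contrast, $\tilde O(K(K+\log m)/\alpha^3)$ rounds
suffice if bidders cannot run bots, if there are no contexts, or if the class
contains the optimal policies (Corollary~\ref{cor:easy}). The exponential cost
therefore arises only from the three challenges together.

\paragraph{Other related work: }
The closest work on fraud is by Immorlica, Jain, Mahdian and Talwar \cite{ijmt}.
They identify CTR estimators for which the short-term and long-term effects of a
fake click on the payment per impression cancel. Their model has no expert class
or regret objective. Wilbur and Zhu \cite{wz} study the economics of click fraud.
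Another line of work considers bandit arms that manipulate rewards, click rates
or features, without bids or payments \cite{fpx,ksdx1,ksdx2}. Truthful contextual
auctions under linear models appear in \cite{glt,ajg}. Our lower bound is related
in spirit to the vulnerability of combinatorial auctions to false-name bids
\cite{ysm}. Here there is a single slot, and the complementarities are created by
generalization across contexts. Our mechanism uses two known ideas. One is
forecasting that is unbiased on the events relevant to a downstream decision
\cite{zkmse,ghkrw,nrrx}. The other is that accuracy can improve substantially
only a few times along a growing chain of classes \cite{bghkn,dt}.

\section{Preliminaries}

We use the auction model of \cite{xka}. There is a set $\cA$ of $K\ge2$ agents,
and agent $a$ has value $\mu(a)\in[0,1]$ per click. A real user has a context
$x\in\cX$ drawn from a fixed distribution, and clicks on the ad of $a$ with
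probability $\rho(a,x)$. An \emph{instance} consists of this distribution, $\rho$
and $\mu$. The mechanism knows the horizon $T$ and a class $\cH$ of $m$ experts
$h:\cX\to\cA$.

Each agent submits a bid in $[0,1]$. Round $t$ has a context $x^t$ and a click
vector $c^t\in\{0,1\}^{\cA}$. The mechanism sees $x^t$, displays an ad $a^t$ or
no ad, and observes only the click on the displayed ad. Payments may be arbitrary
integrable functions of the bids, the observations and the mechanism's coins.
Our results also hold when agents may bid in every round, as in \cite{xka}: the
lower bound uses only constant bids, and our mechanism can ignore all bids after
the first.

\medskip\noindent{\bf Corruptions.}
Before each round, a corrupting party may replace the next user by a \emph{bot},
for which it chooses both $x^t$ and $c^t$. It may know the instance and the entire
past, including the mechanism's past coins. It does not see the next real user or
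the coins of the current round. The mechanism is not told which users are bots.
A bot's click has no value to anyone, but it is billed like any other click.

\medskip\noindent{\bf Objective.}
For a policy $g:\cX\to\cA$, a finite class of policies $\cG$, and
$b\in[0,1]^{\cA}$, let
\[
R(g,b)=\E_x\big[b(g(x))\,\rho(g(x),x)\big],\qquad
\OPT(\cG,b)=\max_{g\in\cG}R(g,b).
\]
The regret $\Reg$ is $T\cdot\OPT(\cH,\mu)$ minus the expected total value of
real clicks.

\medskip\noindent{\bf Incentives.}
Under \emph{honest play}, all agents bid their values and there are no bots. Let
$V_a$, $P_a$ and $U_a=V_a-P_a$ be the expected value, payment and utility of $a$
under honest play. In a \emph{deviation}, one agent submits any bid and also acts
as the corrupting party, while the others remain honest. Her utility is the value
of her real clicks minus her entire payment.

\begin{definition}[$\alpha$-robust mechanism]
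A mechanism is \emph{$\alpha$-robust on an instance} if, for every agent $a$,
\begin{enumerate}
\item[(R1)] $\Reg\le\alpha T$ under honest play;
\item[(R2)] $-\alpha T\le P_a\le V_a+\alpha T$;
\item[(R3)] no deviation gives $a$ expected utility above $U_a+\alpha T$.
\end{enumerate}
It is \emph{$\alpha$-robust} if this holds on every instance.
\end{definition}

Condition (R2) relaxes the usual requirements of no subsidies and individual
rationality. Condition (R3) is the analogue of the $\alpha$-rationality of
\cite{xka}, averaged over rounds, for agents who can also run bots. Throughout,
$0<\alpha\le1/2$.

\section{Contextual bandit mechanisms under click fraud}

\begin{theorem}\label{thm:lower}
Let $m\ge3$, $K\ge2m$ and $\alpha\le10^{-32}m^{-12}K^{-8}$. There is a class of
$m$ experts for which no mechanism is $\alpha$-robust at any horizon
$T\le\lfloor K/m\rfloor^{m-2}$. This holds even if a deviating agent must use
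i.i.d.\ bots, sent with probability $32\sqrt\alpha$ per round, and pays
$\sqrt\alpha$ for each bot.
\end{theorem}

We have not optimized the bound on $\alpha$. Taking $m=\lceil\log_2T\rceil+2$ and
$K=2m$ gives a nearly linear lower bound.

\begin{corollary}\label{cor:linear}
For every $T\ge2$ there is a class of $O(\log T)$ experts over $O(\log T)$ agents
with the following property. For every mechanism that always satisfies
$0\le P_a\le V_a$, there is an instance on which either the regret under honest
play or some agent's gain from a deviation is $\Omega(T/\log^{20}T)$.
\end{corollary}

For the rest of this section, fix $m,K,\alpha$ as in Theorem~\ref{thm:lower} and
put $L=\lfloor K/m\rfloor$. Contexts are uniform on $\cX=[L]^m$. There is an agent
$(j,i)$ for each \emph{level} $j\in[m]$ and each $i\in[L]$. Any remaining agents
are never clicked. The experts are
\[
h_j(x)=(j,x_j),\qquad j\in[m].
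\]
We call $\{x:x_j=i\}$ the \emph{block} of agent $(j,i)$. Fix an $\alpha$-robust
mechanism for this class. We will show that $T>L^{m-2}$. All proofs are in the
appendix.

\paragraph{Markets.}
Set
\[
\lambda=\sqrt\alpha,\qquad \xi=200\lambda,\qquad \zeta=7\sqrt\xi,
\]
so that $\lambda\le\xi\le\zeta$. A \emph{market} $I=(\mu,r)$ consists of values
$\mu\in[1/8,1]^{\cA}$ and rewards $r_a:\cX\to[0,4]$. It denotes the instance with
$\rho(a,x)=\lambda r_a(x)/\mu(a)\le32\lambda$. A market is \emph{regular} if all
values are at most $1/2$ and all rewards lie in $\{0\}\cup[2,4]$.

Write $\ip fg=\E_x[f(x)g(x)]$ and $r_h(x)=r_{h(x)}(x)$. Under honest play in $I$,
define
\[
\pi_a^I(x)=\frac1T\sum_{t=1}^T\Pr[a^t=a\mid x^t=x],\qquad
u_a(I)=\frac{U_a}{\lambda T}.
\]
Then $\sum_a\pi^I_a\le1$ and $V_a=\lambda T\ip{\pi_a^I}{r_a}$. Since
$\alpha/\lambda=\lambda$, conditions (R1) and (R2) give
\begin{align}
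\ip1{r_h}-\sum_a\ip{\pi_a^I}{r_a}&\le\lambda\qquad(h\in\cH),\label{eq:reg}\\
-\lambda\le u_a(I)&\le\ip{\pi_a^I}{r_a}+\lambda.\label{eq:ir}
\end{align}

Clicks are rare in a market, so a few bots can raise any CTR to any other
admissible level. An agent can therefore imitate any market with higher CTRs.

\begin{lemma}\label{lem:imitate}
Let $I=(\mu,r)$ and $I'=(\mu',r')$ be markets and let $a$ be an agent. Suppose
that $\mu'(k)=\mu(k)$ for $k\ne a$, and that $r'_k/\mu'(k)\ge r_k/\mu(k)$
pointwise for all $k$. Then
\[
u_a(I)\ \ge\ u_a(I')+\ip{\pi_a^{I'}}{r_a-r'_a}-\xi .
\]
\end{lemma}

This constrains the payments. An agent must pay roughly the welfare that she
displaces, as measured by any expert who never recommends her.

\begin{lemma}\label{lem:price}
Let $I$ be a regular market, and let $h\in\cH$ never recommend $a$. Then
\[
u_a(I)\ \le\ \ip{\pi_a^I\one\{r_a>0\}}{r_a-r_h}+\zeta .
\]
\end{lemma}

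\subsection{Fraud forces the mechanism to learn every signal}

Set
\[
\delta=\frac1{100m},\qquad\gamma=\frac\delta K,\qquad\Delta=\delta\gamma .
\]
The assumption on $\alpha$ gives
\begin{equation}\label{eq:small}
\zeta\le100\,\alpha^{1/4}\le\delta^3/K^2=\delta\Delta/K .
\end{equation}
A \emph{background} $\omega=(\mu,y)$ specifies the values and an offset $y(j,i)$
for each block. It defines the baseline
\[
Y(x)=\tfrac52+\sum_{j=1}^m y(j,x_j).
\]
We draw $\omega$ uniformly from the box
$\Omega=[1/4,1/2]^{\cA}\times[0,1/m]^{[m]\times[L]}$. The attack will translate
$\omega$ slightly, and this randomness keeps the translation from identifying the
attacker.

For $n\in[m-1]$ and a \emph{signal} $s:\cX\to\{-1,1\}$, the market
$I_n(s,\omega)$ has values $\mu$ and rewards
\begin{equation}\label{eq:market}
r_{(j,i)}(x)=\one\{x_j=i\}\cdot
\begin{cases}
0 & j<n\quad\text{(dormant)},\\
Y(x)+\gamma s(x) & j=n\quad\text{(informed)},\\
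Y(x) & j=n+1\quad\text{(flat)},\\
Y(x)-\Delta & j>n+1\quad\text{(retired)}.
\end{cases}
\end{equation}
This market is regular for every $\omega\in\Omega$. Let
$\sigma_j^I(x)=\pi^I_{h_j(x)}(x)$ be the probability that the mechanism agrees
with expert $j$ at $x$. The experts recommend distinct agents, so
$\sum_j\sigma^I_j\le1$. Almost all impressions go to the informed and flat levels.

\begin{lemma}\label{lem:share}
If $I=I_n(s,\omega)$ with $\omega\in\Omega$, then
$\ip{1-\sigma_n^I-\sigma_{n+1}^I}{1}\le3\delta$.
\end{lemma}

Let $S_n$ be the uniform distribution on signals that depend only on
$(x_2,\dots,x_n)$. Thus $S_1$ is uniform on the two constant signals. We measure
how well the mechanism learns such a signal by
\[
A_n=\E_{s\sim S_n,\ \omega\sim\Omega}\ \ip{\sigma_n^{I_n(s,\omega)}}{s}.
\]
The efficient allocation has $A_n=1/2$, and an allocation independent of $s$ has
$A_n=0$. The regret guarantee alone forces the mechanism to learn constant
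signals. The next lemma shows that resistance to fraud carries this over to one
more variable at a time.

\begin{lemma}\label{lem:step}
For $2\le n\le m-1$, we have $A_n\ge A_{n-1}-9\delta$.
\end{lemma}

The idea is as follows. On her own block, the informed agent $(n,i)$ has a signal
with one variable fewer. Her bots give its negation to the dormant level $n-1$,
on all of $\cX$. They also make level $n$ look flat and level $n+1$ look retired.
The mechanism now sees a typical market of type $n-1$. To the extent that it
learns the signal there, it gives her bad contexts to level $n-1$ and her good
contexts to her. Because she looks flat, she pays at most about the baseline.
Honest play must give her as much utility, which by Lemma~\ref{lem:price}
requires learning her signal. This applies to all $L$ informed agents, whose
signals are independent.

\begin{lemma}\label{lem:ends}
We have $A_1\ge\frac12-\delta$ and $A_{m-1}\le T/(4L^{m-2})$.
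\end{lemma}

Lemmas~\ref{lem:step} and~\ref{lem:ends} give
\[
\frac{T}{4L^{m-2}}\ \ge\ \frac12-9\delta(m-1)\ >\ \frac14,
\]
which proves Theorem~\ref{thm:lower}. The only deviations used are those in the
proof of Lemma~\ref{lem:imitate}, and they obey the restrictions in the theorem.

\section{Robustness against strategic corruption}

We now describe a mechanism that resists arbitrary deviations. It takes a finite
class of policies $\cG\supseteq\cH$ and an integer $N\ge2$. Put
\[
\epsilon=1/N,\qquad \cZ=\{0,\epsilon,\dots,1\}^{\cA},\qquad
q=\lceil2KN^2\ln(N+1)\rceil .
\]

\noindent{\bf The auction.}
For bids $b\in\cZ$ and CTR forecasts $z\in\cZ$, let $M(b,z)=\max_k b(k)z(k)$. The
winner $w(b,z)$ attains this maximum, with ties broken in a fixed order. Her price
per click $\theta(b,z)$ is the smallest grid bid with which she would still win.
Write $b_{-a}$ for $b$ with coordinate $a$ set to zero. If $w(b,z)=a$, then
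\begin{equation}\label{eq:second}
M(b_{-a},z)\ \le\ \theta(b,z)\,z(a)\ \le\ M(b_{-a},z)+\epsilon ,
\end{equation}
because she wins at $\theta$, and either $\theta=0$ or she loses at
$\theta-\epsilon$.

\medskip\noindent{\bf The tests.}
Let $e_k$ be the $k$th unit vector of $\mathbb R^{\cA}$. For each $b\in\cZ$,
$a\in\cA$ and $g\in\cG$, the family $\cF$ contains the following functions of
$(x,z)$ and their negatives, where $w=w(b,z)$:
\begin{gather*}
\text{(T1)}\ \ b(g(x))\,e_{g(x)},\qquad
\text{(T2)}\ \ b(w)\,e_w,\qquad
\text{(T3)}\ \ \one\{w=a\}\,b(a)\,e_a,\\
\text{(T4)}\ \ \one\{w=a\}\,\theta(b,z)\,e_a,\qquad
\text{(T5)}\ \ \one\{w=a\}\,b_{-a}(g(x))\,e_{g(x)} .
\end{gather*}
Thus $|\cF|\le10K|\cG|(N+1)^K$. Each value of a test has at most one nonzero
coordinate, of absolute value at most $1$. Each test depends on $x$ through at
most one policy.

\medskip\noindent{\bf Algorithm 1 (calibrated $\epsilon$-greedy mechanism).}
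Round the bids down to $b\in\cZ$. In each round $t$:
\begin{enumerate}
\item Let $p^t(f)\propto\exp\big(\frac{\epsilon^2}K\sum_{\tau<t}\hat D^\tau(f)\big)$
for $f\in\cF$. Draw $q$ tests independently from $p^t$, and let $\hat f^t$ be their
average.
\item Observe $x^t$. By a fixed rule that depends only on the table
$z\mapsto\hat f^t(x^t,z)$, choose a distribution $Q$ on $\cZ$ such that
\begin{equation}\label{eq:minimax}
\E_{z\sim Q}\big[\hat f^t(x^t,z)\cdot(c-z)\big]\le\epsilon
\qquad\text{for all }c\in[0,1]^{\cA}.
\end{equation}
Draw $z^t\sim Q$ using a fresh uniform seed.
\item With probability $\epsilon$, \emph{explore}: display a uniformly random
agent $a^t$ for free and set
\[
\hat D^t(f)=\frac K\epsilon\,f(x^t,z^t)_{a^t}\,\big(c^t(a^t)-z^t(a^t)\big).
\]
\item Otherwise, \emph{exploit}: display $w(b,z^t)$, charge $\theta(b,z^t)$ if
there is a click, and set $\hat D^t(f)=0$.
\end{enumerate}

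The distribution $Q$ exists by the minimax theorem, since for any fixed $c$ the
nearest grid point satisfies \eqref{eq:minimax}. The forecaster is a sampled,
importance-weighted variant of the one in \cite{nrrx}.

\begin{lemma}\label{lem:calib}
Suppose $T\ge KN^3\ln|\cF|$. For any bids, any corruption strategy and any
$f\in\cF$,
\[
\Big|\,\E\sum_{t=1}^T f(x^t,z^t)\cdot(c^t-z^t)\Big|\le4\epsilon T .
\]
\end{lemma}

The sampling in step 1 limits which allocation rules bots can induce. Let $\cG^+$
consist of all policies $x\mapsto\Phi(g_0(x),\dots,g_q(x))$ with
$g_0,\dots,g_q\in\cG$ and $\Phi:\cA^{q+1}\to\cA$. Then $\cG\subseteq\cG^+$. Define
\[
\gap_{\cG}(b)=\OPT(\cG^+,b)-\OPT(\cG,b).
\]

\begin{theorem}\label{thm:mech}
Suppose $T\ge KN^3\ln|\cF|$. Algorithm 1 has the following properties.
\begin{enumerate}
\item[(a)] For every fixed sequence of contexts, click vectors and coins, truthful
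bidding is a dominant strategy. Every price lies between zero and the winner's bid.
\item[(b)] With truthful bids and at most $C$ bots in expectation,
$\Reg\le10\epsilon T+2C$.
\item[(c)] Every deviation of agent $a$ gives her expected utility at most
\[
U_a+T\big(\gap_{\cG}(\mu)+\gap_{\cG}(\mu_{-a})+31\epsilon\big).
\]
\end{enumerate}
\end{theorem}

The bound in (c) does not depend on the number of bots. Calibration makes an agent
pay, up to a small error, at least what any policy in $\cG$ would have earned for
her rivals in the rounds she wins. Bots add only nonnegative terms to that amount.
Her remaining option is to steer the auction to a better policy, and the gap terms
bound what this is worth.

\subsection{Warm up: when polynomially many rounds suffice}

Call an instance \emph{well specified} if, for $b=\mu$ and for each $b=\mu_{-a}$,
some expert maximizes $R(g,b)$ over all policies $g$.

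\begin{corollary}\label{cor:easy}
There is $T_0=O\big(K\alpha^{-3}(\ln m+K\ln(1/\alpha))\big)$ such that, for
$T\ge T_0$, Algorithm 1 with $\cG=\cH$ and $N=\lceil33/\alpha\rceil$ is truthful in
bids and satisfies (R1) and (R2) on every instance. It is $\alpha$-robust on every
well-specified instance. If $\cH$ consists of the $K$ constant policies, it is
$\alpha$-robust on every instance.
\end{corollary}

\subsection{Arbitrary expert classes}

Without assumptions on $\cH$, we make the gaps small by enlarging the class. We
can either include every function of the experts' advice, or apply the operation
$\cG\mapsto\cG^+$ a random number of times.

\begin{theorem}\label{thm:general}
For every class of $m$ experts there is an $\alpha$-robust mechanism whenever
$T\ge T_0$, where
\[
T_0=\min\Big\{O\big(K^{m+1}\alpha^{-3}\ln(K/\alpha)\big),\ \
\exp\!\big(O(K\alpha^{-2}\ln K\ln(1/\alpha))\big)\ln(2m)\Big\}.
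\]
The mechanism also has property (a) of Theorem~\ref{thm:mech}. With truthful bids
and $C$ bots in expectation, its regret is at most $\alpha T+2C$.
\end{theorem}

Let $T^*(K,m,\alpha)$ be the least horizon from which $\alpha$-robust mechanisms
exist for all classes of at most $m$ experts. Theorems~\ref{thm:lower}
and~\ref{thm:general} describe it in two regimes. For fixed $m\ge3$ and
$\alpha=10^{-32}m^{-12}K^{-8}$, as $K\to\infty$,
\[
K^{m-2-o(1)}\ \le\ T^*\ \le\ K^{m+25+o(1)} .
\]
For $m\ge K/2\ge3$ and $\alpha=10^{-32}K^{-20}$, using $\lfloor K/2\rfloor$ experts
in the lower bound gives
\[
2^{\lfloor K/2\rfloor-2}\ <\ T^*\ \le\ \exp(K^{O(1)})\ln m .
\]

\paragraph{Conclusion.}
When fake clicks come from an outsider, incentives, context and corruptions can be
handled together with polynomially many rounds. When they come from a bidder,
exponentially many rounds are necessary in general, and they also suffice. Our
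results concern unilateral deviations from honest play by an agent who may know
the instance. They do not address coalitions or the welfare of dishonest
equilibria. Algorithm 1 takes time exponential in $K$. It also remains open whether
$\mathrm{poly}(1/\alpha,\log m)$ rounds suffice for each fixed $K$.

\begin{thebibliography}{99}\small
\bibitem{aklx} J. Abernethy, B. Kumar, T. Lykouris, Y. Xu. Bridging truthfulness
and corruption-robustness in multi-armed bandit mechanisms. \emph{ICML Workshop on
Incentives in Machine Learning}, 2020.
\bibitem{ajg} K. Abhishek, S. Jain, S. Gujar. Designing truthful contextual
multi-armed bandits based sponsored search auctions. \emph{AAMAS}, 2020.
\bibitem{acfs} P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic
multiarmed bandit problem. \emph{SIAM J. Comput.}, 2002.
\bibitem{bks} M. Babaioff, R. Kleinberg, A. Slivkins. Truthful mechanisms with
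implicit payment computation. \emph{J. ACM}, 2015.
\bibitem{bss} M. Babaioff, Y. Sharma, A. Slivkins. Characterizing truthful
multi-armed bandit mechanisms. \emph{SIAM J. Comput.}, 2014.
\bibitem{bghkn} J. B{\l}asiok, P. Gopalan, L. Hu, A. Kalai, P. Nakkiran. Loss
minimization yields multicalibration for large neural networks. \emph{ITCS}, 2024.
\bibitem{dk} N. Devanur, S. Kakade. The price of truthfulness for pay-per-click
auctions. \emph{EC}, 2009.
\bibitem{dt} C. Dwork, P. Tankala. Supersimulators. arXiv:2509.17994, 2025.
Superseded by arXiv:2511.03653.
\bibitem{fpx} Z. Feng, D. Parkes, H. Xu. The intrinsic robustness of stochastic
bandits to strategic manipulation. \emph{ICML}, 2020.
\bibitem{glt} N. Gatti, A. Lazaric, F. Trov\`o. A truthful learning mechanism for
contextual multi-slot sponsored search auctions with externalities. \emph{EC}, 2012.
\bibitem{ghkrw} P. Gopalan, L. Hu, M. Kim, O. Reingold, U. Wieder. Loss
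minimization through the lens of outcome indistinguishability. \emph{ITCS}, 2023.
\bibitem{hs} H. Hu, D. Simchi-Levi. Optimal ex-post monotone allocation in
adversarial multi-armed bandits. arXiv:2612.32604, 2026.
\bibitem{ijmt} N. Immorlica, K. Jain, M. Mahdian, K. Talwar. Click fraud resistant
methods for learning click-through rates. \emph{WINE}, 2005.
\bibitem{ksdx1} T. Kleine Buening, A. Saha, C. Dimitrakakis, H. Xu. Bandits meet
mechanism design to combat clickbait in online recommendation. arXiv:2311.15647, 2023.
\bibitem{ksdx2} T. Kleine Buening, A. Saha, C. Dimitrakakis, H. Xu. Strategic
linear contextual bandits. arXiv:2406.00551, 2024.
\bibitem{lz} J. Langford, T. Zhang. The epoch-greedy algorithm for contextual
multi-armed bandits. \emph{NIPS}, 2007.
\bibitem{nrrx} G. Noarov, R. Ramalingam, A. Roth, S. Xie. High-dimensional
prediction for sequential decision making. arXiv:2310.17651, 2023.
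\bibitem{vickrey} W. Vickrey. Counterspeculation, auctions, and competitive sealed
tenders. \emph{J. Finance}, 1961.
\bibitem{wz} K. Wilbur, Y. Zhu. Click fraud. \emph{Marketing Science}, 2009.
\bibitem{xka} Y. Xu, B. Kumar, J. Abernethy. On the robustness of epoch-greedy in
multi-agent contextual bandit mechanisms. arXiv:2307.07675, 2023.
\bibitem{ysm} M. Yokoo, Y. Sakurai, S. Matsubara. The effect of false-name bids in
combinatorial auctions: new fraud in internet auctions. \emph{Games Econ. Behav.}, 2004.
\bibitem{zkmse} S. Zhao, M. Kim, R. Sahoo, T. Ma, S. Ermon. Calibrating predictions
to decisions: a novel approach to multi-class calibration. \emph{NeurIPS}, 2021.
\end{thebibliography}

\appendix
\section{Appendix}
\subsection{Proofs for the lower bound}

\paragraph{Proof for Lemma \ref{lem:imitate}.}
Let $\rho$ and $\rho'$ be the CTRs of the two markets, and put $\beta=32\lambda$.
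By assumption, $\rho\le\rho'\le\beta$. In market $I$, agent $a$ bids $\mu'(a)$ and
sends a bot in each round independently with probability $\beta$. The bot has a
uniform context $x$ and clicks on ad $k$ with probability
\[
\frac{\rho'(k,x)-(1-\beta)\rho(k,x)}{\beta}\in[0,1].
\]
The mechanism sees bids $\mu'$, uniform contexts, and independent rounds with CTRs
$\rho'$. Its allocations and payments therefore have the same law as under honest
play in $I'$. In particular, the expected payment of $a$ is
$\lambda T\big(\ip{\pi_a^{I'}}{r'_a}-u_a(I')\big)$.

Whether round $t$ has a bot is independent of $(x^t,a^t)$. Hence the expected value
of her real clicks is $(1-\beta)\lambda T\ip{\pi_a^{I'}}{r_a}$. If each bot costs
$\sqrt\alpha=\lambda$, the bots cost $\beta\lambda T$ in expectation. Dividing (R3)
by $\lambda T$ and using $r_a\le4$ gives
\[
u_a(I)+\lambda\ \ge\ u_a(I')+\ip{\pi_a^{I'}}{r_a-r'_a}-4\beta-\beta .
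\]
Finally, $\lambda+5\beta=161\lambda\le\xi$. \qed

\paragraph{Proof for Lemma \ref{lem:price}.}
Put $\nu=\sqrt\xi<1$. Define a market $I^\circ$ by
\[
\mu^\circ(a)=1,\quad r^\circ_a=(1-\nu)\,r_h\one\{r_a>0\};\qquad
\mu^\circ(k)=\mu(k),\quad r^\circ_k=r_k\one\{h=k\}\quad(k\ne a).
\]
Since $h$ never recommends $a$, we have $r^\circ_h=r_h$. Moreover,
$r^\circ_k\le r_h$ for all $k$, and $r_h-r^\circ_a\ge\nu r^\circ_a$. By
\eqref{eq:reg},
\[
\lambda\ \ge\ \sum_k\ip{\pi_k^{I^\circ}}{r_h-r_k^\circ}\ \ge\
\nu\ip{\pi_a^{I^\circ}}{r_a^\circ}.
\]
Thus \eqref{eq:ir} gives $u_a(I^\circ)\le\lambda/\nu+\lambda$.

Regularity of $I$ implies $r_a^\circ/\mu^\circ(a)\le4\cdot\one\{r_a>0\}\le r_a/\mu(a)$.
Also $r_k^\circ\le r_k$ for $k\ne a$. So Lemma~\ref{lem:imitate} applies with true
market $I^\circ$ and imitated market $I$, and
\begin{align*}
u_a(I)&\le u_a(I^\circ)+\ip{\pi_a^I}{r_a-r_a^\circ}+\xi\\
&\le\ip{\pi_a^I\one\{r_a>0\}}{r_a-r_h}+4\nu+\lambda/\nu+\lambda+\xi .
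\end{align*}
Each of the last three terms is at most $\nu$. \qed

\paragraph{Proof for Lemma \ref{lem:share}.}
Let $a=(j,i)$ be retired, so $j>n+1$. By \eqref{eq:ir} and Lemma~\ref{lem:price}
with the expert $h_{n+1}$,
\[
-\lambda\le u_a(I)\le-\Delta\ip{\sigma_j^I}{\one\{x_j=i\}}+\zeta .
\]
Summing over the at most $K$ retired agents and using \eqref{eq:small} gives
\[
\sum_{j>n+1}\ip{\sigma_j^I}1\le 2K\zeta/\Delta\le2\delta .
\]
Next let $v=1-\sum_{j\ge n}\sigma_j^I\ge0$. At a context $x$, only the agents
$h_j(x)$ with $j\ge n$ have positive reward, and these rewards are at most
$Y(x)+\gamma$. Applying \eqref{eq:reg} with $h_{n+1}$ gives
\[
\lambda\ge\ip vY-\gamma\ge2\ip v1-\gamma .
\]
Since $\lambda\le\gamma$, we obtain $\ip v1\le\gamma\le\delta$. Adding the two
bounds proves the lemma. \qed

\paragraph{Proof for Lemma \ref{lem:step}.}
Fix $i\in[L]$, and let $a=(n,i)$ and $\chi_i=\one\{x_n=i\}$. Given $s$ and
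$\omega=(\mu,y)\in\Omega$, define
\[
s'(x)=-s(x_1,\dots,x_{n-1},i,x_{n+1},\dots,x_m).
\]
Let $\omega'=(\mu',y')$ agree with $\omega$ except that
\[
\mu'(a)=\mu(a)-\gamma,\qquad y'(n,i)=y(n,i)+\Delta,\qquad
y'(n,i')=y(n,i')+\gamma\quad(i'\ne i).
\]
The new baseline $Y'$ equals $Y+\Delta$ on the block of $a$ and $Y+\gamma$
elsewhere. Put $I=I_n(s,\omega)$ and $I'=I_{n-1}(s',\omega')$. The latter is a
market, because its values are at least $1/4-\gamma\ge1/8$ and its nonzero rewards
lie in $[5/2-\gamma,\,7/2+2\gamma]\subseteq[2,4]$.

First we check that $a$ can imitate $I'$ from $I$. Every agent has reward zero
outside her block, so it suffices to compare rewards on blocks.
\begin{itemize}
\item Agents at levels below $n$ have reward zero in $I$.
\item An agent $(n,i')$ with $i'\ne i$ has reward $Y+\gamma s$ in $I$, and
$Y'=Y+\gamma$ in $I'$.
\item Agents at levels above $n$ have reward at most $Y$ in $I$. In $I'$ they are
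all retired and have reward $Y'-\Delta\ge Y$.
\item On her block, agent $a$ has
$r'_a=Y+\Delta\ge r_a-\gamma\ge r_a(1-\gamma/\mu(a))$, because $r_a\ge\mu(a)$ there.
Equivalently, $r'_a/\mu'(a)\ge r_a/\mu(a)$.
\end{itemize}
Thus Lemma~\ref{lem:imitate} applies.

Next we compare allocations. Since $s=-s'$ on the block of $a$, we have
$r_a-r'_a=\chi_i(-\gamma s'-\Delta)$. We bound $u_a(I)$ from above by
Lemma~\ref{lem:price} with $h_{n+1}$, and from below by Lemma~\ref{lem:imitate} and
$u_a(I')\ge-\lambda$:
\[
\gamma\ip{\sigma_n^I\chi_i}{s}+\zeta\ \ge\ u_a(I)\ \ge\
-\gamma\ip{\sigma_n^{I'}\chi_i}{s'}-\Delta/L-\lambda-\xi .
\]
We have $\Delta/\gamma=\delta$, and \eqref{eq:small} gives
$(\zeta+\lambda+\xi)/\gamma\le3\delta^2/K\le\delta/L$. Hence
\begin{equation}\label{eq:block}
\ip{\sigma_n^{I}\chi_i}{s}\ \ge\
-\ip{\sigma_n^{I_{n-1}(s',\omega')}\chi_i}{s'}-2\delta/L .
\end{equation}

Now draw $s\sim S_n$ and $\omega\sim\Omega$ independently. Then $s'\sim S_{n-1}$,
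and $\omega'$ is independent of $s'$ and uniform on a translate of $\Omega$. The
total variation distance between the laws of $\omega'$ and $\omega$ is at most the
sum over coordinates of the shift divided by the side length. This sum is at most
\[
4\gamma+mL\gamma\le2K\gamma=2\delta .
\]
The inner product on the right of \eqref{eq:block} lies in $[-1/L,1/L]$. Replacing
$\omega'$ by a uniform point of $\Omega$ therefore changes its expectation by at
most $4\delta/L$. After this replacement, the law of the market no longer depends
on $i$. Summing over $i$ and using $\sum_i\chi_i=1$, we get
\[
A_n\ \ge\ -\E\ip{\sigma_n^{J}}{s'}-6\delta,\qquad
\text{where }J=I_{n-1}(s',\omega),\ s'\sim S_{n-1},\ \omega\sim\Omega .
\]
Finally, Lemma~\ref{lem:share} for $J$ gives $\sigma_n^J=1-\sigma_{n-1}^J-v$, with
$v\ge0$ and $\ip v1\le3\delta$. Since $\E\ip1{s'}=0$,
\[
-\E\ip{\sigma_n^J}{s'}=A_{n-1}+\E\ip v{s'}\ge A_{n-1}-3\delta .
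\]
This proves the lemma. \qed

\paragraph{Proof for Lemma \ref{lem:ends}.}
Let $I=I_1(s,\omega)$. If $s\equiv1$, every choice other than $h_1(x)$ loses at
least $\gamma$ against $h_1$, so \eqref{eq:reg} gives
$\ip{\sigma^I_1}1\ge1-\lambda/\gamma$. If $s\equiv-1$, then $h_2$ is optimal at every
context and $h_1$ is worse by $\gamma$, so $\ip{\sigma^I_1}1\le\lambda/\gamma$. Hence
$A_1\ge1/2-\lambda/\gamma\ge1/2-\delta$.

For the second claim, draw $s\sim S_{m-1}$ and $\omega\sim\Omega$, and run the
mechanism under honest play in $I_{m-1}(s,\omega)$. By definition,
\[
A_{m-1}=\frac1T\sum_{t=1}^T\E\big[s(x^t)\one\{a^t=h_{m-1}(x^t)\}\big].
\]
Condition on $\omega$ and on the contexts, all of which are independent of $s$. If
the tuple $(x^t_2,\dots,x^t_{m-1})$ has not occurred before, then $s(x^t)$ is a
uniform sign independent of $a^t$, and the conditional expectation is zero.
Otherwise it is at most $\Pr[s(x^t)=1]=1/2$. The tuple has occurred before with
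probability at most $(t-1)/L^{m-2}$. Averaging over $t$ gives
$A_{m-1}\le(T-1)/(4L^{m-2})$. \qed

\subsection{Proofs for the mechanism}

\paragraph{Proof for Lemma \ref{lem:calib}.}
Let $D^t(f)=f(x^t,z^t)\cdot(c^t-z^t)$ and $\kappa=\epsilon^2/K$. Given the past and
$(x^t,c^t,z^t)$, the estimate $\hat D^t(f)$ has mean $D^t(f)$ and second moment at
most $K/\epsilon$. Also $|\kappa\hat D^t(f)|\le1$. Using $e^u\le1+u+u^2$ for
$|u|\le1$, we obtain
\[
\kappa\sum_t\hat D^t(f)\le\ln\sum_{f'}e^{\kappa\sum_t\hat D^t(f')}
\le\ln|\cF|+\sum_t\sum_{f'}p^t(f')\big(\kappa\hat D^t(f')+\kappa^2\hat D^t(f')^2\big).
\]
Put $\bar f^t=\sum_{f'}p^t(f')f'$. Taking expectations and dividing by $\kappa$ gives
\[
\E\sum_tD^t(f)\le\frac{K\ln|\cF|}{\epsilon^2}+\epsilon T
+\sum_t\E\big[\bar f^t(x^t,z^t)\cdot(c^t-z^t)\big].
\]
The first term is at most $\epsilon T$ by the assumption on $T$.

We split each remaining summand using $\bar f^t=\hat f^t+(\bar f^t-\hat f^t)$. The
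seed for $z^t$ is independent of $c^t$, so the first part has expectation at most
$\epsilon$ by \eqref{eq:minimax}. The second part is at most
\[
\max_{z\in\cZ}\ (\bar f^t-\hat f^t)(x^t,z)\cdot(c^t-z).
\]
Given the past and $(x^t,c^t)$, the $q$ sampled tests are still independent with law
$p^t$. By Lemma~\ref{lem:max}, this maximum has expectation at most
$\sqrt{2K\ln(N+1)/q}\le\epsilon$. Thus $\E\sum_tD^t(f)\le4\epsilon T$. Applying the
same bound to $-f$ completes the proof. \qed

\paragraph{Proof for Theorem \ref{thm:mech}.}
(a) Fix the contexts, click vectors and coins. The family $\cF$ and the explore
rounds do not depend on the submitted bids, so neither do the forecasts. Explore
rounds are free. In an exploit round, given the other bids, an agent either cannot
win or wins exactly when her bid reaches a grid threshold, which is then her price
per click. Bidding her value is therefore optimal in every round, and the price
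never exceeds her bid.

In the remaining parts, $b$ denotes $\mu$ rounded down to the grid. For a policy $g$
and a bid vector $d$, write $W^t(g,d)=d(g(x^t))\,c^t(g(x^t))$. Each use of a test
refers to Lemma~\ref{lem:calib} and costs $4\epsilon T$.

\medskip
(b) Let $w^t=w(b,z^t)$, and let $g\in\cH$ attain $\OPT(\cH,\mu)$. The expected value
of real clicks is at least $\E\sum_tb(w^t)c^t(w^t)-\epsilon T-C$. We use (T2), the
inequality $M(b,z^t)\ge b(g(x^t))z^t(g(x^t))$, and then (T1):
\[
\E\sum_tb(w^t)c^t(w^t)\ge\E\sum_tM(b,z^t)-4\epsilon T
\ge\E\sum_tW^t(g,b)-8\epsilon T .
\]
Each real user is a fresh draw, so
\[
\E\sum_tW^t(g,b)\ge(T-C)R(g,b)\ge T\,R(g,\mu)-\epsilon T-C .
\]
Combining these bounds gives $\Reg\le10\epsilon T+2C$.

\medskip
(c) We use the following observation twice. Condition on the past, on round $t$
having a real user, on the tests sampled in round $t$, and on the seed for $z^t$.
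Then $(x^t,c^t)$ is still a fresh real user, and
\begin{equation}\label{eq:range}
z^t\text{ is a fixed function of }\big(g_1(x^t),\dots,g_q(x^t)\big)
\text{ for some fixed }g_1,\dots,g_q\in\cG .
\end{equation}

First we bound the honest utility from below. Put $w^t=w(b,z^t)$ and
$\theta^t=\theta(b,z^t)$. Explore rounds give nonnegative utility, so
\begin{align*}
U_a&\ge\E\sum_t\one\{w^t=a\}(b(a)-\theta^t)\,c^t(a)-\epsilon T\\
&\ge\E\sum_t\one\{w^t=a\}(b(a)-\theta^t)\,z^t(a)-9\epsilon T
&&\text{by (T3) and (T4)}\\
&\ge\E\sum_t\big[M(b,z^t)-M(b_{-a},z^t)\big]-10\epsilon T
&&\text{by \eqref{eq:second}.}
\end{align*}
The last line also uses $M(b,z^t)=M(b_{-a},z^t)$ when $w^t\ne a$. By (T1),
\[
\E\sum_tM(b,z^t)\ge T\,\OPT(\cG,b)-4\epsilon T .
\]
By \eqref{eq:range}, the agent $w(b_{-a},z^t)$ is chosen by a policy in $\cG^+$.
Hence (T2), for the bid vector $b_{-a}$, gives
\[
\E\sum_tM(b_{-a},z^t)\le T\,\OPT(\cG^+,b_{-a})+4\epsilon T .
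\]
Therefore
\begin{equation}\label{eq:honest}
U_a\ge T\big[\OPT(\cG,b)-\OPT(\cG^+,b_{-a})\big]-18\epsilon T .
\end{equation}

Next consider any deviation of $a$. By conditioning on her bid, we may assume that
the rounded bid vector $b'$ is fixed. Note that $b'_{-a}=b_{-a}$. Now put
$w^t=w(b',z^t)$ and $\theta^t=\theta(b',z^t)$, and let $g_0\in\cG$ attain
$\OPT(\cG,b_{-a})$. Her expected payment is at least
\begin{align*}
\E\sum_t\one\{w^t=a\}\theta^tc^t(a)-\epsilon T
&\ge\E\sum_t\one\{w^t=a\}\theta^tz^t(a)-5\epsilon T\\
&\ge\E\sum_t\one\{w^t=a\}\,b_{-a}(g_0(x^t))\,z^t(g_0(x^t))-5\epsilon T\\
&\ge\E\sum_t\one\{w^t=a\}\,W^t(g_0,b_{-a})-9\epsilon T ,
\end{align*}
by (T4), \eqref{eq:second} and (T5), in that order. All terms in the last sum are
nonnegative, so we may drop the rounds with bots. Allowing for exploration and
rounding, the expected value of her real clicks is at most
\[
\E\sum_{t\text{ real}}\one\{w^t=a\}\,b(a)c^t(a)+2\epsilon T .
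\]
Her expected utility is therefore at most
\[
\E\sum_{t\text{ real}}\one\{w^t=a\}\big[b(a)c^t(a)-W^t(g_0,b_{-a})\big]+11\epsilon T .
\]
Condition as in \eqref{eq:range}. Let $g$ be the policy that chooses $a$ when
$w^t=a$ and follows $g_0$ otherwise. Then $g\in\cG^+$. Since $b\ge b_{-a}$, the
summand is at most $W^t(g,b)-W^t(g_0,b_{-a})$. Its conditional expectation is thus at
most $\OPT(\cG^+,b)-\OPT(\cG,b_{-a})$, which is nonnegative. There are at most $T$
real rounds, so the deviation yields at most
\begin{equation}\label{eq:deviate}
T\big[\OPT(\cG^+,b)-\OPT(\cG,b_{-a})\big]+11\epsilon T .
\end{equation}

Subtracting \eqref{eq:honest} from \eqref{eq:deviate} bounds her gain by
$T(\gap_{\cG}(b)+\gap_{\cG}(b_{-a})+29\epsilon)$. Rounding down lowers the welfare of
every policy by an amount in $[0,\epsilon]$, so it raises each gap by at most
$\epsilon$. This proves (c). \qed

\paragraph{Proof for Corollary \ref{cor:easy}.}
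With $\cG=\cH$, the quantity $KN^3\ln|\cF|$ has the stated order. Parts (a) and (b) of
Theorem~\ref{thm:mech} give truthfulness in bids, (R2) and (R1). The gaps in part (c)
vanish on a well-specified instance. They also vanish when $\cH$ consists of the
constant policies, because then $\cH^+=\cH$. \qed

\paragraph{Proof for Theorem \ref{thm:general}.}
Take $N=\lceil33/\alpha\rceil$. For the first bound, let $\cG$ contain every function
of $(h(x))_{h\in\cH}$ with values in $\cA$. Then $\cG^+=\cG$, so all gaps vanish. Also
$\ln|\cG|\le K^m\ln K$, and hence
\[
KN^3\ln|\cF|=O\big(K^{m+1}\alpha^{-3}\ln(K/\alpha)\big).
\]
All claims follow from Theorem~\ref{thm:mech}.

For the second bound, put $\cG_0=\cH$ and $\cG_{k+1}=\cG_k^+$. Draw $k$ uniformly from
$\{0,\dots,N-1\}$ and run Algorithm 1 with $\cG_k$. For every $d\in[0,1]^{\cA}$, the
gaps telescope:
\[
\E_k\,\gap_{\cG_k}(d)=\frac{\OPT(\cG_N,d)-\OPT(\cG_0,d)}N\le\epsilon .
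\]
These gaps depend only on the real instance, so bots cannot affect them. Apply
Theorem~\ref{thm:mech} conditionally on $k$ and average. The gain from any deviation is
at most $33\epsilon T\le\alpha T$, even if the agent knows $k$. Properties (a) and (b)
hold for every $k$.

It remains to bound the horizon needed for all $k<N$. Counting the choices of $\Phi$
and $g_0,\dots,g_q$ gives $\ln|\cG_{k+1}|\le(q+1)\ln|\cG_k|+K^{q+1}\ln K$. Thus
\[
\ln|\cG_k|\le(q+1)^N\big(\ln m+K^{q+1}\ln K\big)\qquad(k\le N).
\]
Since $N\le\sqrt q$, it follows that $KN^3\ln|\cF|\le\exp(O(q\ln K))\ln(2m)$.
Substituting $q=O(K\alpha^{-2}\ln(1/\alpha))$ completes the proof. \qed

\subsection{Auxiliary lemmas}

\begin{lemma}[Maximal Hoeffding bound]\label{lem:max}
Let $\cZ$ be a finite set with $|\cZ|\ge2$. For each $z\in\cZ$, let $X_z$ be the average
of $q$ independent random variables with values in $[-1,1]$. The dependence between
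different $z$ may be arbitrary. Then
\[
\E\max_{z\in\cZ}(\E X_z-X_z)\le\sqrt{2\ln|\cZ|/q}.
\]
\end{lemma}

\begin{proof}
Hoeffding's lemma gives $\E e^{u(\E X_z-X_z)}\le e^{u^2/(2q)}$ for $u>0$. By Jensen's
inequality, the expected maximum is at most $\ln|\cZ|/u+u/(2q)$. Take
$u=\sqrt{2q\ln|\cZ|}$.
\end{proof}

\end{document}
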